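\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rg}{\mathcal{R}}

\begin{document}

\title{The Minimax Transfer Regret of Multi-Environment Meta-Learning in Stochastic Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study meta-learning in stochastic linear bandits when each task comes from one of $m$ environments and the environment of the new task is hidden. Moradipari et al.\ bounded the transfer regret for two well-separated environments. For arbitrary, possibly adaptive, decision sets in dimension $d\ge3$, we determine the minimax transfer regret up to a universal constant. The rate is sharp simultaneously in the dimension, the horizon $T$, the number of environments, their probabilities, their variances and their numbers of training tasks. The algorithm that attains it needs no separation, no classification phase and no oracle for the distance between a task and its bias. The rate is not governed by the Shannon entropy of the mixture: the $d$ most likely environments enter through the square roots of their probabilities, and each later environment $i$ through $\log\lceil i/d\rceil$. For equally likely environments, the price of the hidden label is additive and of order $\sqrt{dT\log(1+(m-1)/d)}$, until the regret of independent learning is reached.
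\end{abstract}

\section{Introduction}
In a stochastic linear bandit (LB), a learner repeatedly picks an action $x_t\in\mathbb R^d$ and receives a noisy reward with mean $x_t^\top\theta$, where $\theta$ is unknown. A recommendation system faces one such task for each user. Learning a task from scratch costs about $d\sqrt T$ regret over $T$ rounds. When users resemble each other, earlier tasks can supply a bias vector close to the new parameter and lower this cost \cite{cella}.

A population made of several sub-populations needs several bias vectors, and the learner must find out which one fits the new user. Moradipari, Ghavamzadeh, Rajabzadeh, Thrampoulidis and Alizadeh \cite{meml} introduced this multi-environment problem. Their algorithm, MEML-OFUL, explores at random, classifies the task, and then runs a biased version of OFUL. Its guarantee is stated for two separated environments, contains errors that persist however many training tasks are available, and comes without a lower bound.

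In this work we find the optimal transfer regret. Theorem~\ref{thm:upper} gives an upper bound for any number of possibly overlapping environments and any estimates of their means. Theorem~\ref{thm:minimax} shows that, with averaged least-squares estimates, this bound is minimax optimal up to a universal constant. For example, take two equally likely environments of variance $\sigma^2$, with $N/2$ well-explored training tasks each and $T\ge d^2$. For $\sigma\le1$ the optimal transfer regret is then of order
\[
\sqrt T+d\sqrt{T\log\Big(1+\frac{\sigma^2T}{d^2}+\frac1N\Big)} .
\]
This can be as small as $\sqrt T$, whereas the explicit guarantee of \cite{meml} is never below order $d\sqrt{T\log(1+T/d^2)}$.

We group the closest earlier results under three headings.

\noindent\textbf{Linear Bandits.~~~}
OFUL \cite{oful} has regret of order $d\sqrt T$ up to logarithms. A Bayesian bound of order $d\sqrt{T\log(2+T/d^2)}$ is proved in \cite{dong}. Li, Wang and Zhou \cite{li} showed that changing decision sets can force a factor $\sqrt{\log T}$, by probing the parameter at finer and finer scales. Our lower bound borrows this idea. Recent single-task work treats Gaussian priors \cite{zhu} and adaptive decision sets \cite{jin}.

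\noindent\textbf{Meta-learning and Mixtures.~~~}
Besides \cite{cella,meml}, two results are especially close. PS-OFUL \cite{psoful} handles a parameter in one of $m$ given balls and loses a multiplicative factor $\sqrt{\log m}$ relative to the bound for a known ball. MixTS \cite{mixts} assumes a known Gaussian mixture and pays an additive $\sqrt{mT\log T}$ for the hidden component. The authors of \cite{mixts} note that their bound ignores the mixing probabilities and that a matching lower bound is missing. We supply both for the minimax transfer regret. For multi-armed bandits, \cite{balcan,osadchiy} use Tsallis regularizers to exploit a non-uniform distribution of best arms across tasks.

\noindent\textbf{Bandits with Expert Advice.~~~}
Exponential weights competes with $m$ experts in a linear bandit at cost $O(\sqrt{dT\log m})$ \cite{bck}. For $d$ arms and $m\ge2d$ experts, the optimal adversarial rate is $\sqrt{dT\log(m/d)}$ \cite{kale,ito,chase}. The lower bounds in \cite{ito,chase} hide one useful batch of arms among useless ones. We use this device too, but must realize it with a single fixed linear parameter and unequal probabilities. Lattimore \cite{pareto} characterized the cost of favoring some arms over others, which is the origin of the square roots in our rate.

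\section{Problem Formulation}
We first describe a single task, then the environments, and then the assumptions. Norms are Euclidean, $\norm{x}_M^2=x^\top Mx$, and $M^+$ is the pseudo-inverse. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

\subsection{The Linear Stochastic Bandit (LB) Problem}
In round $t\in[T]$ the learner sees a nonempty compact decision set $\mathcal D_t\subset\mathbb R^d$, plays $x_t\in\mathcal D_t$, and observes $y_t=x_t^\top\theta+\xi_t$. Its regret is
\[
R(T,\theta)=\sum_{t=1}^T\Big(\max_{x\in\mathcal D_t}x^\top\theta-x_t^\top\theta\Big).
\]
As in the analysis of OFUL, the decision sets are arbitrary. They may depend on the task and on everything that happened before round $t$. All selections from $\mathcal D_t$ are taken to be measurable.

\subsection{Multi-Environment Meta-Learning in LB}
There are $m$ environments with known probabilities $p_1\ge\dots\ge p_m>0$, and we put $p_i=0$ for $i>m$. Environment $i$ has an unknown task distribution $\rho_i$ with mean $\mu_i$. As in \cite{meml}, the training data $\mathcal Z$ consist of the actions and rewards of independent completed tasks with known environments, $N_i$ of them from environment $i$.

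The new task is drawn independently of $\mathcal Z$, by sampling $\nu\sim p$ and then $\theta\sim\rho_\nu$. The learner does not observe $\nu$. Its \emph{transfer regret} is
\[
\Rg(T)=\sum_{i=1}^m p_i\,\E\big[R(T,\theta)\mid\nu=i\big],
\]
where the expectation also covers the training data.

\subsection{Model Assumptions}
\begin{assumption}\label{a:basic}
All actions and parameters lie in the unit ball. Given the task, the past, $\mathcal D_t$ and $x_t$, the noise $\xi_t$ is zero-mean and $1$-sub-Gaussian.
\end{assumption}
Bounds $L$, $S$ and $R$ on the actions, parameters and noise reduce to this case after dividing actions by $L$ and rewards by $\max\{LS,R\}$. Theorem~\ref{thm:upper} uses no other assumption. To express the rate through the $N_i$, we must also say how informative a training task is.

\begin{assumption}\label{a:train}
Numbers $\sigma_i$ and $\kappa$ are known such that the following hold.
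(i) $\E_{\theta\sim\rho_i}\norm{\theta-\mu_i}^2\le\sigma_i^2$.
(ii) The actions of each training task $j$ are fixed before its first reward is drawn, and $V_j=\sum_{t=1}^Tx_{j,t}x_{j,t}^\top$ satisfies $\mathrm{tr}(V_j^{-1})\le\kappa^2$.
\end{assumption}
The number $\kappa$ plays the role of the smallest eigenvalue of $V_j$ in \cite{meml}. Condition (ii) forces $T\ge d$ and $\kappa^2\ge d^2/T$. Conversely, unit-norm tight frames of every size $T\ge d$ exist \cite{frames}. Under these two conditions, a scaled frame is an admissible design with $V_j=(d/\kappa^2)I$.

We write $\Rg^\star$ for the infimum over learners of the supremum of $\Rg(T)$ over all instances satisfying Assumptions~\ref{a:basic} and~\ref{a:train}, with $d,T,p,(\sigma_i),(N_i),\kappa$ given.

\section{Background on MEML-OFUL}\label{sec:background}
The main theorem of \cite{meml} concerns $m=2$ environments with i.i.d.\ sub-Gaussian coordinates around means at a sufficiently large distance $\gamma$. After $T_0$ exploration rounds, MEML-OFUL commits to one bias $h$ and builds confidence sets that use $\norm{\theta-h}$. In our normalization, the stated bound is
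\begin{equation}\label{eq:old}
\Rg(T)\le\sum_{i=1}^2p_i\Bigg(2T_0+Cd\sqrt{(T-T_0)\log\Big(1+\frac{(T-T_0)^2(\mathrm{Var}_i+\tau_i)}{d}\Big)}\Bigg),
\end{equation}
where $\mathrm{Var}_i$ is the variance of $\rho_i$ and $\tau_i$ measures the error of the chosen bias.

The estimate given there for $\sqrt{\tau_i}$ has two terms that do not decay with the number of training tasks. One comes from misclassification. The other is the OFUL confidence radius divided by $\sqrt{\lambda+\lambda_{\min}(V_j)}$, where $\lambda$ is the ridge parameter. Since $\lambda_{\min}(V_j)\le T/d$, the square of this second term is at least of order $\min\{1,d^2/T\}$. Define
\begin{equation}\label{eq:U}
U(r)=d\sqrt{T\log\big(1+r^2T/d^2\big)} .
\end{equation}
With that estimate inserted, the right side of \eqref{eq:old} is therefore at least of order $U(1)$. Our bound is always at most of order $U(1)$.

\section{Nested Mirror Descent Algorithm (MEML-NMD)}
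MEML-NMD never commits to an environment. It treats each $h\in\mathbb R^d$ as an expert that recommends $x_t(h)\in\arg\max_{x\in\mathcal D_t}x^\top h$. This expert loses at most $2\norm{h-\theta}$ per round. The experts are arranged in at most $2d$ groups. An inner update learns within each group, and an outer update learns which group to follow.

The inputs are biases $\hat h_i$, radii $r_i\in(0,1]$ and a rate $\eta\in(0,1/(2d)]$.

\emph{Groups.} For $g\in[d]$, group $g$ consists of environment $g$ alone, and group $d+g$ consists of the environments $i>d$ with $i\equiv g\pmod d$. Let $\pi_g$ be the total probability of group $g$. We keep only the groups in $\mathcal G=\{1\}\cup\{g:\pi_g\ge1/T\}$. For $g\in\mathcal G\setminus\{1\}$, the initial weight is $q_{1,g}=\pi_g$ and the handicap is $\delta_g=1/\sqrt{\pi_gT}\le1$. Group $1$ receives the remaining weight and has $\delta_1=0$.

\emph{Priors.} Put $\epsilon=d/(\eta T)$. Let $G(h,r)$ be the point mass at $h$ if $r\le\epsilon$, and $\mathcal N(h,r^2I/d)$ otherwise. For $g\le d$, set $w_{1,g}=G(\hat h_g,r_g)$. For $g>d$, let $w_{1,g}$ be the mixture that gives weight $\lceil i/d\rceil^{-2}$ to $G(\hat h_i,r_i)$ for each $i$ in the group, and the rest to $G(0,1)$. The rest is at least $1/3$, because $\sum_{n\ge2}n^{-2}<2/3$.

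The outer update uses the step size $\alpha=1/(300\sqrt T)$ and the Bregman divergence of $-2\sum_g\sqrt{q_g}$, namely
\[
D(q',q)=\sum_{g\in\mathcal G}\frac{(\sqrt{q'_g}-\sqrt{q_g})^2}{\sqrt{q_g}} .
\]

\begin{algorithm}[ht]
\caption{MEML-NMD for the new task}\label{alg}
\For{$t=1,\dots,T$}{
Observe $\mathcal D_t$ and compute a G-optimal design $\chi_t$ on it.\\
With probability $\eta d$, draw $x_t\sim\chi_t$. Otherwise draw $g\sim q_t$ and $h\sim w_{t,g}$, and set $x_t=x_t(h)$. Let $\Sigma_t$ be the second-moment matrix of the resulting law of $x_t$.\\
Observe $y_t$ and set $\hat\theta_t=\Sigma_t^+x_ty_t$.\\
For $g\in\mathcal G$, set $\bar x_{t,g}=\int x_t(h)\,w_{t,g}(dh)$, \ $\beta_{t,g}=3\eta\int\norm{x_t(h)}^2_{\Sigma_t^+}w_{t,g}(dh)$, \ and $\hat a_{t,g}=\bar x_{t,g}^\top\hat\theta_t+\beta_{t,g}$.\\
Inner update: $w_{t+1,g}(dh)\propto\exp\big(\eta\,x_t(h)^\top\hat\theta_t\big)\,w_{t,g}(dh)$.\\
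Pick $g_t\in\arg\max_gq_{t,g}$. Set $v_{t,g_t}=0$ and, for $g\ne g_t$, \ $v_{t,g}=\min\big\{\hat a_{t,g}-\hat a_{t,g_t},\ \frac1{4\alpha\sqrt{q_{t,g}}}\big\}+\frac{100\alpha}{\sqrt{q_{t,g}}}$.\\
Outer update: let $q_{t+1}$ maximize $\alpha\langle q,v_t-\delta\rangle-D(q,q_t)$ over distributions $q$ on $\mathcal G$.
}
\end{algorithm}

A G-optimal design is a distribution on $\mathcal D_t$ whose second-moment matrix $M$ has range $\mathrm{span}(\mathcal D_t)$ and satisfies $\norm{x}^2_{M^+}\le d$ on $\mathcal D_t$. It exists by the Kiefer--Wolfowitz theorem \cite[Thm.~21.1]{book}.

The inner update is the exponential weights method of \cite{bck}, and the outer update uses the Tsallis regularizer of \cite{inf,tsallis}. Handicaps that depend on the arm appear in \cite{pareto}. Adding a bonus to offset the variance of a base learner follows \cite{foster}. Here all groups share the estimate $\hat\theta_t$, so their bonuses cost only $O(\eta d)$ per round in total.

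\section{Regret Bound}
Let $\psi(u)=\min\{\sqrt{uT},uT\}$. For $\eta>0$, define
\[
\Lambda_\eta(r)=d\log\Big(1+\frac{\eta rT}{d}\Big),\qquad
\ell_i(\eta)=\min\Big\{\log\Big\lceil\frac id\Big\rceil+\Lambda_\eta(r_i),\ \Lambda_\eta(1)\Big\}.
\]
One can read $\ell_i(\eta)$ as the length of a description of a task from environment $i$, at resolution $\epsilon$. We either name the environment within its group and describe the offset from its bias, or describe the task from scratch. Our rate is
\begin{equation}\label{eq:rate}
\Phi(p,r)=A+\inf_{\eta>0}B_\eta,\qquad
A=\sum_{i=2}^d\psi(p_i),\qquad
B_\eta=\eta dT+\frac1\eta\sum_{i=1}^mp_i\,\ell_i(\eta).
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{a:basic} hold. Let $\hat h_i$ be any functions of the training data, and let $r_i\in(0,1]$ satisfy
\begin{equation}\label{eq:radius}
\E\big[\|\theta-\hat h_i\|^2\mid\nu=i\big]\le r_i^2,\qquad i\in[m].
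\end{equation}
For every $\eta\le1/(2d)$, MEML-NMD has $\Rg(T)\lesssim A+B_\eta$. For a choice of $\eta$ that depends only on $(d,T,p,r)$, it has $\Rg(T)\lesssim\Phi(p,r)$.
\end{theorem}

The left side of \eqref{eq:radius} equals $\mathrm{Var}_i+\E\|\hat h_i-\mu_i\|^2$, with no misclassification term. The biases of \cite{meml} are allowed, and so is the default choice $\hat h_i=0$, $r_i=1$. Under Assumption~\ref{a:train} we use
\begin{equation}\label{eq:bias}
r_i=\min\Big\{1,\sqrt{2\sigma_i^2+\kappa^2/N_i}\Big\},\qquad
\hat h_i=\frac1{N_i}\sum_{j\text{ from environment }i}V_j^{-1}\sum_{t=1}^Tx_{j,t}y_{j,t},
\end{equation}
except that $\hat h_i=0$ when $r_i=1$. We read $\kappa^2/0$ as $\infty$.

\begin{theorem}\label{thm:minimax}
Let $T\ge d\ge3$ and $\kappa^2\ge d^2/T$. For all $m$, $p$, $(\sigma_i)$ and $(N_i)$, with $r$ as in \eqref{eq:bias},
\[
\Rg^\star\asymp\Phi(p,r).
\]
MEML-NMD with the biases \eqref{eq:bias} attains this rate.
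\end{theorem}

The general lower bound uses decision sets that react to the history. With few environments and small radii, one fixed set is enough.

\begin{Proposition}\label{prop:fixed}
In the setting of Theorem~\ref{thm:minimax}, restrict the new task to standard Gaussian noise and to a decision set that is the same in all rounds and all environments. The minimax transfer regret is still at least
\[
\max\Big\{\frac A{40},\ \frac1{32}\sum_ip_i\min\{r_iT,d\sqrt T\}\Big\}.
\]
If $m\le d$ and $r_i\le d/\sqrt T$ for all $i$, this is of order $\Phi(p,r)\asymp A+T\sum_ip_ir_i$.
\end{Proposition}

The rate has the following explicit forms in terms of the function $U$ in \eqref{eq:U}.

\begin{corollary}\label{cor}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] $\Phi(p,r)\lesssim U(1)$.
\item[(b)] $\displaystyle\Phi(p,r)\le A+2\sqrt{dT\sum\nolimits_ip_i\log\lceil i/d\rceil}+\min\Big\{T\sum\nolimits_ip_ir_i,\ 2\sqrt{\sum\nolimits_ip_iU(r_i)^2}\Big\}$.
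\item[(c)] If $p_i=1/m$ and $r_i=r$ for all $i\in[m]$, then
\[
\Phi(p,r)\asymp\min\Big\{\sqrt{dT\log\big(1+\tfrac{m-1}d\big)}+U(r),\ U(1)\Big\}.
\]
\end{enumerate}
\end{corollary}

Appendix~\ref{app:upper} proves the upper bounds, Appendix~\ref{app:lower} the lower bounds, and Appendix~\ref{app:cor} the corollary.

\section{Discussion}
\subsection{How much is gained over earlier bounds?}
By Section~\ref{sec:background} and Corollary~\ref{cor}(a), our bound is never worse than the explicit guarantee of \cite{meml}, up to a constant. For two environments it is at most of order $\sqrt{p_2T}+T(p_1r_1+p_2r_2)$. When the radii are small, this gains a factor of at least order $d\sqrt{\log(1+T/d^2)}$.

For equal probabilities and radii, the hidden label costs an additive $\sqrt{dT\log(1+(m-1)/d)}$. This replaces the multiplicative $\sqrt{\log m}$ of \cite{psoful} and the additive $\sqrt{mT\log T}$ of \cite{mixts}. It also improves on the $\sqrt{dT\log m}$ that \cite{bck} gives for $m$ known parameters.

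Unequal probabilities lower the price further. Let $p_i\propto i^{-a}$ for a fixed $a>1$, with $m\ge d$, negligible radii and large $T$. The inequality $\Phi\ge A$ and Corollary~\ref{cor}(b) give the order $d^{1-a/2}\sqrt T$ for $a<2$, the order $\sqrt T\log d$ for $a=2$, and the order $\sqrt T$ for $a>2$. The constants depend on $a$ but not on $m$.

\subsection{Can the environments be paid for separately?}
The bound \eqref{eq:old} has the form of an average of single-environment bounds plus a cost $2T_0$ that does not grow with $T$. For general decision sets, the optimal regret has neither feature.

First, the proof of Proposition~\ref{prop:fixed} uses two environments of zero variance at distance $2/3$, and identifying them costs order $\psi(p_2)$. A horizon-free cost thus needs a condition on the decision sets as well as separation.

Second, let $m=2$ and $r_1\to0$. Substituting $\eta=p_2\eta'$ turns $B_\eta$ into the single-environment expression with horizon $p_2T$. By \eqref{eq:JU} below,
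\[
\Phi\asymp\psi(p_2)+d\sqrt{p_2T\log(1+r_2^2p_2T/d^2)} .
\]
A rare and diffuse environment therefore enters with weight $\sqrt{p_2}$, although it would enter with weight $p_2$ if the label were revealed.

\subsection{How many training tasks are needed?}
Take $2\le m\le d$ equally likely environments of zero variance, with $N_i=N/m\ge1$, $T\ge d^2$ and $\kappa^2=d^2/T$. Corollary~\ref{cor}(c) gives $\Rg^\star\asymp\sqrt{mT}\,(1+d/\sqrt N)$. So order $d^2$ training tasks in total are necessary and sufficient to match the rate with known means, whatever the value of $m$ in this range.

\subsection{What remains open?}
Like \cite{meml}, we use labeled training tasks and tune the algorithm with bounds on the variances. Our results are statistical: when Gaussian priors are present, we do not claim that the integrals in Algorithm~\ref{alg} can be computed efficiently. Outside the range of Proposition~\ref{prop:fixed}, fixed or i.i.d.\ decision sets may admit a smaller rate.

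\appendices
\section{Proofs of the Upper Bounds}\label{app:upper}
Let $\E_0$ denote expectation given $(\mathcal Z,\nu,\theta)$. Let $\E_t$ condition also on the first $t-1$ rounds and on $\mathcal D_t$. Put $a_{t,g}=\bar x_{t,g}^\top\theta+\beta_{t,g}$.

The range of $\Sigma_t$ is $\mathrm{span}(\mathcal D_t)$, and $\E_t[y_t^2\mid x_t]\le2$. For $x$ in this span,
\begin{equation}\label{eq:est}
\E_t[x^\top\hat\theta_t]=x^\top\theta,\qquad \E_t[(x^\top\hat\theta_t)^2]\le2\norm{x}^2_{\Sigma_t^+}.
\end{equation}
The design $\chi_t$ has weight $\eta d$, so $\norm{x}^2_{\Sigma_t^+}\le1/\eta$ on $\mathcal D_t$. The experts have weight at least $1/2$, so $\Sigma_t\succeq\frac12q_{t,g}\bar x_{t,g}\bar x_{t,g}^\top$. Also $\E_t\norm{x_t}^2_{\Sigma_t^+}\le d$. These three facts give
\begin{equation}\label{eq:facts}
0\le\beta_{t,g}\le3,\qquad \norm{\bar x_{t,g}}^2_{\Sigma_t^+}\le\frac2{q_{t,g}},\qquad \langle q_t,\beta_t\rangle\le6\eta d.
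\end{equation}

\begin{lemma}[Inner update]\label{lem:inner}
For $g\in\mathcal G$ and any distribution $Q$ determined by $(\mathcal Z,\nu,\theta)$,
\[
\E_0\sum_t\Big(\int x_t(h)^\top\theta\,Q(dh)-a_{t,g}\Big)\le\frac{\KL(Q\|w_{1,g})}{\eta}.
\]
\end{lemma}
\begin{IEEEproof}
Fix $x\in\mathcal D_t$ and let $c=\eta x^\top\Sigma_t^+x_t$, so that $|c|\le1$. We use sub-Gaussianity, and then $e^s\le1+s+s^2$ for $s\le3/2$:
\[
\E_t[e^{cy_t}\mid x_t]\le\exp\big(c\,x_t^\top\theta+c^2/2\big)\le1+c\,x_t^\top\theta+3c^2 .
\]
Hence $\E_te^{\eta x^\top\hat\theta_t}\le1+\eta x^\top\theta+3\eta^2\norm{x}^2_{\Sigma_t^+}$. By Jensen's inequality,
\[
\E_t\log\int e^{\eta x_t(h)^\top\hat\theta_t}w_{t,g}(dh)\le\eta a_{t,g}.
\]
The logarithms sum over $t$ to $\log\int\exp(\eta\sum_tx_t(h)^\top\hat\theta_t)\,w_{1,g}(dh)$. By the Donsker--Varadhan inequality, this is at least $\eta\sum_t\int x_t(h)^\top\hat\theta_t\,Q(dh)-\KL(Q\|w_{1,g})$. Take expectations and apply \eqref{eq:est}.
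\end{IEEEproof}

\begin{lemma}[Outer update]\label{lem:outer}
Let $W=\sum_{g\in\mathcal G\setminus\{1\}}\sqrt{\pi_g}$. There are deterministic $\Gamma_g\ge0$ such that
\[
\E_0\sum_t\big(a_{t,g}-\langle q_t,a_t\rangle\big)\le\Gamma_g\quad(g\in\mathcal G),\qquad
\sum_{g\in\mathcal G}\pi_g\Gamma_g\le602\sqrt T\,W .
\]
\end{lemma}
\begin{IEEEproof}
Let $S_t=\sum_{g\ne1}\sqrt{q_{t,g}}$. Since $g_t$ has the largest weight, $\sum_{g\ne g_t}\sqrt{q_{t,g}}\le S_t$. Let $e_g$ be the point mass on group $g$.

\emph{Moments.} By \eqref{eq:est} and \eqref{eq:facts}, $\E_t\hat a_{t,g}=a_{t,g}$ and $(\E_t\hat a_{t,g}^2)^{1/2}\le2/\sqrt{q_{t,g}}+3\le5/\sqrt{q_{t,g}}$. Thus $\E_t(\hat a_{t,g}-\hat a_{t,g_t})^2\le100/q_{t,g}$. Since $(z-M)_+\le z^2/(4M)$ for $M>0$, the truncation in $v_{t,g}$ lowers the mean by at most $100\alpha/\sqrt{q_{t,g}}$. For $g\neq g_t$ we obtain
\[
0\le\E_tv_{t,g}-(a_{t,g}-a_{t,g_t})\le\frac{100\alpha}{\sqrt{q_{t,g}}},\qquad \E_tv_{t,g}^2\le\frac{121}{q_{t,g}} .
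\]
Write $u_t=v_t-\delta$, and recall that $\delta_1=0$ and $\delta_g\le1$. Then, for every $g\in\mathcal G$,
\begin{equation}\label{eq:moments}
\langle e_g-q_t,a_t\rangle\le\E_t\langle e_g-q_t,v_t\rangle+100\alpha S_t,\qquad
\E_t\sum_{g'}q_{t,g'}^{3/2}u_{t,g'}^2\le244S_t .
\end{equation}

\emph{One step.} The maximizer $q_{t+1}$ has positive coordinates. First-order optimality and the three-point identity give
\[
\alpha\langle e_g-q_t,u_t\rangle\le D(e_g,q_t)-D(e_g,q_{t+1})+\big[\alpha\langle q_{t+1}-q_t,u_t\rangle-D(q_{t+1},q_t)\big].
\]
For a coordinate $g'$, write $q_{t+1,g'}=q_{t,g'}(1+s)^2$ and $z=\alpha u_{t,g'}\sqrt{q_{t,g'}}$. Then $z\le1/4+100\alpha^2\le1/2$. This coordinate contributes
\[
\sqrt{q_{t,g'}}\,\big(2zs-(1-z)s^2\big)\le2\sqrt{q_{t,g'}}\,z^2=2\alpha^2q_{t,g'}^{3/2}u_{t,g'}^2
\]
to the bracket.

\emph{Summation.} Summing over $t$ and using \eqref{eq:moments},
\[
\E_0\sum_t\langle e_g-q_t,a_t\rangle\le\frac{D(e_g,q_1)}\alpha+T\delta_g+\E_0\sum_t\big(588\alpha S_t-\langle q_t,\delta\rangle\big).
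\]
The inequality $2\sqrt q\le\sqrt\pi+q/\sqrt\pi$ shows that $588\alpha S_t\le2S_t/\sqrt T\le W/\sqrt T+\langle q_t,\delta\rangle$. So we may take
\[
\Gamma_g=300\sqrt T\,D(e_g,q_1)+T\delta_g+\sqrt T\,W .
\]
Finally, $D(e_g,q_1)=\sum_{g'}\sqrt{q_{1,g'}}+q_{1,g}^{-1/2}-2$ and $\pi_g\le q_{1,g}$. Hence $\sum_g\pi_gD(e_g,q_1)\le2\sum_g\sqrt{q_{1,g}}-2\le2W$. Also $\sum_g\pi_gT\delta_g=\sqrt T\,W$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Sampling from $\chi_t$ costs at most $2\eta d$ per round, so \eqref{eq:facts} gives $\E_t[x_t^\top\theta]\ge\langle q_t,a_t\rangle-8\eta d$. Suppose that $\nu=i$ lies in a group $g\in\mathcal G$. The two lemmas give
\[
\E_0R(T,\theta)\le8\eta dT+\Gamma_g+F(Q),\qquad F(Q)=\frac{\KL(Q\|w_{1,g})}\eta+2T\int\norm{h-\theta}Q(dh).
\]

\emph{Choice of $Q$.} Suppose that $w_{1,g}\ge\omega G(h_0,r)$ and $\E[\norm{\theta-h_0}^2\mid\nu=i]\le r^2$. We claim that some $Q$ satisfies
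\begin{equation}\label{eq:F}
\E[F(Q)\mid\nu=i]\le\frac{\log(1/\omega)+5\Lambda_\eta(r)}\eta .
\end{equation}
In all cases $\KL(Q\|w_{1,g})\le\log(1/\omega)+\KL(Q\|G(h_0,r))$. If $r\le\epsilon$, let $Q$ be the point mass at $h_0$, and use $\Lambda_\eta(r)\ge\eta rT\log2$. If $r>\epsilon$, let $Q=\mathcal N(\theta,\epsilon^2I/d)$. Then
\[
\KL(Q\|G(h_0,r))\le d\log\frac r\epsilon+\frac{d\norm{\theta-h_0}^2}{2r^2},\qquad 2T\int\norm{h-\theta}Q(dh)\le\frac{2d}\eta .
\]
Here $\Lambda_\eta(r)=d\log(1+r/\epsilon)\ge d\log2$, and \eqref{eq:F} follows.

For $i\le d$, apply \eqref{eq:F} with $\omega=1$. For $i>d$ there are two options, one for each branch of $\ell_i(\eta)$. The first is $(h_0,r,\omega)=(\hat h_i,r_i,\lceil i/d\rceil^{-2})$. The second, if $\epsilon<1$, is $(0,1,1/3)$, and then $\log3\le2\Lambda_\eta(1)$. If $\epsilon\ge1$, the second option is the trivial bound $R(T,\theta)\le2T\le3\Lambda_\eta(1)/\eta$. In every case,
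\[
\E[R(T,\theta)\mid\nu=i]\le8\eta dT+\Gamma_g+7\ell_i(\eta)/\eta .
\]

\emph{Averaging.} A discarded group contributes at most $2T\pi_g=2\psi(\pi_g)$. A retained group $g\ne1$ has $\sqrt{T\pi_g}=\psi(\pi_g)$. With $P=\sum_{i>d}p_i$, Lemma~\ref{lem:outer} and the Cauchy--Schwarz inequality give
\[
\Rg(T)\le8B_\eta+602\sum_{g=2}^{2d}\psi(\pi_g)\le8B_\eta+602\big(A+\min\{\sqrt{dTP},TP\}\big).
\]
For $i>d$ we have $\ell_i(\eta)\ge\min\{1,\eta T\}\log2$. If $\eta T\le1$, it follows that $TP\le2B_\eta$. Otherwise $\sqrt{dTP}\le(\eta dT+P/\eta)/2\le B_\eta$. This proves the first claim.

For the second, note that $\limsup_{\eta\to0}B_\eta\le T$, while $B_\eta\ge T/2$ for $\eta>1/(2d)$. Restricting the infimum, which is positive, to $\eta\le1/(2d)$ therefore changes it by a factor of at most two.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Given its design and its parameter, the least-squares estimate from training task $j$ is unbiased and has mean squared error at most $\mathrm{tr}(V_j^{-1})\le\kappa^2$. If $r_i<1$, independence of the tasks gives
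\[
\E\big[\|\theta-\hat h_i\|^2\mid\nu=i\big]\le\sigma_i^2+(\sigma_i^2+\kappa^2)/N_i\le r_i^2 .
\]
If $r_i=1$, then \eqref{eq:radius} holds with $\hat h_i=0$. Now apply Theorem~\ref{thm:upper}.
\end{IEEEproof}

\section{Proofs of the Lower Bounds}\label{app:lower}
All training tasks have standard Gaussian noise and $V_j=(d/\kappa^2)I$. We bound the regret averaged over a random instance, so we may assume that the learner is deterministic.

Several constructions give environment $i$ a parameter $\theta(b)$, where $b$ is a uniform array of signs. We \emph{plant} this parameter in one of two ways.
\begin{itemize}
\item If $\sigma_i^2\ge\kappa^2/N_i$, each task draws a fresh $b$. Then $r_i^2\le3\sigma_i^2$, and the signs of the new task are independent of $\mathcal Z$.
\item Otherwise $b$ is drawn once, independently of the other environments, and $\rho_i$ is the point mass at $\theta(b)$. Then $N_ir_i^2\le3\kappa^2$.
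\end{itemize}
The variance condition holds in both cases if $\theta(b)$ has variance at most $r_i^2/3$. Let $Q_b$ be the law of $\mathcal Z$ given that the new task has environment $i$ and signs $b$. The Gaussian divergence formula gives, in both cases,
\begin{equation}\label{eq:trainKL}
\KL(Q_b\|Q_{b'})\le\frac{3d}{2r_i^2}\norm{\theta(b)-\theta(b')}^2 .
\end{equation}

\subsection{A fixed decision set}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:fixed}]
The first construction follows \cite{pareto}. Let $I$ be the even or the odd indices in $\{2,\dots,\min\{m,d\}\}$, chosen to carry at least half of $A$. Since $p$ is nonincreasing, $I$ has probability at most $1/2$. Environments outside $I$ are point masses at $e_1/3$, and environment $i\in I$ is the point mass at $(e_1+2e_i)/3$. The decision set consists of $0$ and the actions
\[
3\Delta_i(e_i-e_1),\qquad \Delta_i=\tfrac15\min\{1,(p_iT)^{-1/2}\},\qquad i\in I .
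\]
Action $i$ has mean $\Delta_i$ in environment $i$ and mean $-\Delta_i$ elsewhere. Let $T_i$ count its plays, and let $\E^{0}$ and $\E^{i}$ refer to $\nu\notin I$ and $\nu=i$. Then
\[
\Rg(T)\ge\sum_{i\in I}\Delta_i\Big(\tfrac12\E^0T_i+p_i\,\E^i[T-T_i]\Big).
\]
If $\E^0T_i<p_iT/2$, the divergence between the two laws of the history is $2\Delta_i^2\E^0T_i\le1/25$. Pinsker's inequality then gives $\E^iT_i\le p_iT/2+T/4\le T/2$. In either case the $i$-th summand is at least $\Delta_ip_iT/4=\psi(p_i)/20$. Hence $\Rg(T)\ge A/40$.

The second construction is the usual hypercube \cite[Ch.~24]{book}. The decision set is $\{\pm1/\sqrt d\}^d$. In environment $i$ we plant $s_ib/\sqrt d$, where $b\in\{\pm1\}^d$ and $s_i=\min\{r_i,d/\sqrt T\}/16$. By \eqref{eq:trainKL}, flipping one sign changes the law of all observations by a divergence of at most $6s_i^2/r_i^2+2Ts_i^2/d^2\le1/32$. So each coordinate of each action has the wrong sign with probability at least $1/4$. Each such error costs $2s_i/d$, which gives $\Rg(T)\ge\sum_ip_is_iT/2$.

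For the last statement, letting $\eta\to0$ in \eqref{eq:rate} gives $\Phi\le A+T\sum_ip_ir_i$ when $m\le d$. The reverse inequality, up to a constant, follows from the bounds just proved and $\Rg^\star\lesssim\Phi$.
\end{IEEEproof}

\subsection{Games that conceal the environment}
We now build decision sets that are recentered at a posterior mean in every round. Exploration then has a fixed cost and reveals nothing about which part of the decision set is useful. A good action remains available until the learner has paid for enough exploration.

Fix $\eta>0$. A \emph{class} is given by a radius $\varrho\in(0,1]$, a length $\ell\in(0,\Lambda_\eta(\varrho)]$, and a width $k$ equal to $d-2$ or to $\min\{d-2,\lceil\ell\rceil\}$. Set
\[
K=\Big\lceil\frac\ell{4d}\Big\rceil,\qquad M=\Big\lfloor\frac{d-1}{k+1}\Big\rfloor,\qquad s=\frac\varrho{16},\qquad\Delta=\frac\ell{64\eta T}.
\]
Since $d\ge3$, we have
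\begin{equation}\label{eq:class}
Kk\ge\ell/12,\qquad Mk\ge d/6,\qquad 4^K\Delta\le s .
\end{equation}
For the last inequality, put $y=\ell/d$. Then $4^Ky\le4ye^{y/2}\le4(e^y-1)\le4\eta\varrho T/d$.

Choose $M$ disjoint \emph{slots} of $k+1$ coordinates each among the coordinates $2,\dots,d$. Write $[z]_g$ for $z\in\mathbb R^{k+1}$ placed in slot $g$. For $b=(b_1,\dots,b_K)$ with $b_j\in\{\pm1\}^k$, define
\[
u(b)=\sum_{j=1}^K4^{1-j}b_j,\qquad \theta(g,b)=\tfrac12e_1+s\big[1,\ u(b)/\sqrt k\big]_g .
\]
Then $\norm{u(b)}_\infty\le4/3$ and $\norm{\theta(g,b)}\le1$. Let $b^{ja}$ be $b$ with entry $a$ of $b_j$ flipped.

An \emph{arrangement} is a random choice of task distributions satisfying our assumptions, together with a mark of the new task. The mark is a randomized function of $\nu$, and so is independent of $\mathcal Z$. It is \emph{null}, \emph{idle}, or one of finitely many classes $n$. We require the following.
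\begin{enumerate}
\item A null task has $\theta=e_1/2$.
\item A task has class $n$ with probability $\omega_n>0$. Given this, $\theta=\theta(g,b)$ with the parameters of that class, where $b$ is uniform, and $g$ is uniform and independent of $(b,\mathcal Z)$. The conditional laws $Q_b$ of $\mathcal Z$ satisfy
\begin{equation}\label{eq:budget}
\sum_{j,a}\max_b\KL(Q_b\|Q_{b^{ja}})\le k/8 .
\end{equation}
\item Either $\Pb(\text{null})\ge1/2$, or there is a single class and no idle task.
\end{enumerate}

\begin{lemma}\label{lem:game}
For every arrangement, with $\Xi=\sum_n\omega_n\ell_n$,
\[
\Rg^\star\ge\tfrac1{1536}\min\{\eta dT,\ \Xi/\eta\}.
\]
\end{lemma}
\begin{IEEEproof}
Idle tasks receive $\mathcal D_t=\{0\}$. A task of class $n$ plays game $n$, defined below. A null task plays game $n$ with probability $\omega_n\ell_n/\Xi$. By requirement 3, game $n$ is played with total probability $\zeta_n\ge\omega_n\ell_n/(2\Xi)$. We fix one game and drop the index $n$. The history always includes $\mathcal Z$.

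\emph{Step 1: the game.} Rewards lie in $\{\pm1\}$ and have mean $x_t^\top\theta$, so the noise is $1$-sub-Gaussian. Each slot $g$ carries a distribution $\Pi^g$ on arrays $b$. Initially $\Pi^g$ is the conditional law of $b$ given $\mathcal Z$ for a task of this class. After each round it is updated by Bayes' rule, as if the parameter were $\theta(g,b)$. Let $\bar b_j$ and $\bar u$ be the current means of $b_j$ and $u(b)$ under $\Pi^g$.

Each slot also has a phase $j$, initially $1$. Before each round, the phase is increased for as long as $j\le K$ and $\|\bar b_j\|^2>k/4$. The slot is \emph{closed} once $j=K+1$, and \emph{open} until then. The decision set consists of $0$ and, for each open slot $g$ in phase $j$, the actions
\[
x(g,z)=-\frac\Delta3e_1+\frac{4^{j-1}\Delta}s\Big[-\frac{z^\top\bar u}k,\ \frac z{\sqrt k}\Big]_g,\qquad z\in\{\pm1\}^k .
\]
This set is a function of the history. By \eqref{eq:class}, $\norm{x(g,z)}\le1/192+5/12<1/2$. We have
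\begin{equation}\label{eq:mean}
x(g,z)^\top\theta(g,b)=-\frac\Delta6+\frac{4^{j-1}\Delta}k\,z^\top\big(u(b)-\bar u\big).
\end{equation}
Under a null task, or under $\theta(g',b)$ with $g'\ne g$, the same action has mean $-\Delta/6$.

\emph{Step 2: the history has one law.} Let $\Pb_g$ be the law given that the task has this class and slot $g$. Under $\Pb_g$, the distribution $\Pi^g$ is the true posterior of $b$. By \eqref{eq:mean}, every nonzero action has mean $-\Delta/6$ given the history. The same is true for a null task. A variable in $\{\pm1\}$ is determined in law by its mean. By induction, the history therefore has the same law for null tasks and under every $\Pb_g$.

Write $\Pb$ and $\E$ for this common law, and let $T_g$ count the plays in slot $g$. In all these cases, the learner's expected total reward is $-\frac\Delta6\sum_g\E T_g$.

\emph{Step 3: an open slot contains a good action.} Suppose that $b$ and $b'$ differ in entry $(j,a)$. Considering the first digit at which they differ in coordinate $a$ shows that $|u_a(b)-u_a(b')|\ge\frac434^{1-j}$. Under $\Pi^g$, each value of $b_{ja}$ has probability at least $(1-|\bar b_{ja}|)/2$. By the triangle inequality,
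\[
\E_{\Pi^g}|u_a(b)-\bar u_a|\ge\tfrac23\,4^{1-j}(1-|\bar b_{ja}|).
\]
An open slot in phase $j$ has $\|\bar b_j\|_1\le\sqrt k\,\|\bar b_j\|\le k/2$. So under $\Pb_g$, the maximum of \eqref{eq:mean} over $z$ has conditional expectation at least $-\Delta/6+\Delta/3=\Delta/6$. The optimal mean reward is never negative, because $0$ is available. With Step 2, this shows that the game contributes at least
\begin{equation}\label{eq:contribution}
\frac\Delta6\sum_{g=1}^M\Big(\zeta\,\E T_g+\frac{\omega T}M\,\Pb(g\text{ is open in round }T)\Big)
\end{equation}
to the transfer regret.

\emph{Step 4: closing a slot takes many plays.} We work under $\Pb_g$. Let $H_j$ be the history at the moment slot $g$ leaves phase $j$, or the whole history if it never does. Let $P_b$ be the law of $H_j$ given $b$, and let $P_\pm$ be its law given $b_{ja}=\pm1$. Then
\[
\E\big[\E[b_{ja}\mid H_j]^2\big]=\int\frac{(dP_+-dP_-)^2}{2(dP_++dP_-)}\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le2^{-Kk}\sum_b\KL(P_b\|P_{b^{ja}}).
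\]
The last step uses the joint convexity of the squared Hellinger distance, and the fact that it is at most the KL divergence.

Given the same history, the learner plays the same action under $b$ and $b^{ja}$. The two mean rewards differ only for a play in slot $g$. Within $H_j$, such a play occurs in a phase $j'\le j$, and by \eqref{eq:mean} the means differ by $2\Delta4^{j'-j}/k$. Two laws on $\{\pm1\}$ with means $\mu,\mu'\in[-\frac12,\frac12]$ have divergence at most $\frac43(\mu-\mu')^2$. Let $T_{g,j'}$ count the plays in slot $g$ during phase $j'$. The chain rule gives
\[
\E\big[\E[b_{ja}\mid H_j]^2\big]\le\max_b\KL(Q_b\|Q_{b^{ja}})+\frac{16\Delta^2}{3k^2}\sum_{j'\le j}16^{j'-j}\,\E T_{g,j'} .
\]
If the slot is closed in round $T$, then $\norm{\E[b_j\mid H_j]}^2>k/4$ for every $j\le K$. Summing over $(j,a)$ and using \eqref{eq:budget},
\[
\frac{Kk}4\,\Pb(g\text{ is closed in round }T)\le\frac k8+\frac{6\Delta^2}k\,\E T_g .
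\]
So either $\E T_g\ge Kk^2/(96\Delta^2)$, or slot $g$ is open in round $T$ with probability at least $1/4$.

\emph{Step 5: summation.} By Step 4, \eqref{eq:class} and $\zeta\ge\omega\ell/(2\Xi)$, the quantity \eqref{eq:contribution} is at least
\[
\frac16\min\Big\{\frac{\zeta MKk^2}{96\Delta},\ \frac{\omega\Delta T}4\Big\}\ge\frac{\omega\ell}{6\,\Xi}\min\Big\{\frac{\eta dT}{216},\ \frac{\Xi}{256\eta}\Big\}.
\]
Summing over the games proves the lemma.
\end{IEEEproof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:minimax}}
Proposition~\ref{prop:fixed} gives $A\le40\Rg^\star$ and $\Rg^\star>0$. Choose $\eta$ so that $\eta dT=3072\,\Rg^\star$. By Lemma~\ref{lem:game}, every arrangement then satisfies
\begin{equation}\label{eq:Xi}
\Xi/\eta\le1536\,\Rg^\star .
\end{equation}
Put $\lambda_i=\min\{\log\lceil i/d\rceil,\Lambda_\eta(1)\}$, so that $\ell_i(\eta)\le\Lambda_\eta(r_i)+\lambda_i$ and $\lambda_i=0$ for $i\le d$. We bound three sums.

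\emph{The radii.} Let $I$ be one of three subsets of $[m]$: the even indices, the odd indices larger than $1$, or $\{1\}$. Make each $i\in I$ a class with
\[
\omega=p_i,\qquad\varrho=r_i,\qquad\ell=\Lambda_\eta(r_i),\qquad k=d-2,
\]
so that $M=1$. Plant $\theta(1,b)$ in environment $i$. All other environments are null point masses at $e_1/2$.

The variance of $\theta(1,b)$ is at most $(4s/3)^2\le r_i^2/3$. Since $\|\theta(1,b)-\theta(1,b^{ja})\|^2=4s^216^{1-j}/k$, the bound \eqref{eq:trainKL} shows that the left side of \eqref{eq:budget} is at most $d/40\le k/8$. The first two choices of $I$ have probability at most $1/2$, and the third gives a single class. So each nonempty $I$ gives an arrangement. Adding the three instances of \eqref{eq:Xi},
\[
\frac1\eta\sum_ip_i\Lambda_\eta(r_i)\lesssim\Rg^\star .
\]

\emph{The indices $i>4d$.} For each $n\ge1$ with $p_{d2^{n+1}}>0$, form a class with
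\[
\varrho=1,\qquad\ell=\ell_n=\min\{n,\Lambda_\eta(1)\},\qquad k=\min\{d-2,\lceil\ell\rceil\}.
\]
It has $Kk\le n$. Indeed, $k\le\lceil\ell\rceil\le n$, and if $K\ge2$ then $K\le\ell/(2d)$. Also $M\le d/2$. So there are at most $d2^{n-1}$ pairs $(g,b)$, which is the number of even indices in $(d2^n,d2^{n+1}]$.

Assign the same number of these indices to each pair, using at least half of the indices in all. An assigned environment $i$ is the point mass at its $\theta(g,b)$. Its task is marked with class $n$ with probability $p_{d2^{n+1}}/p_i$, and is idle otherwise. All unassigned environments, including every odd one, are null point masses.

Given class $n$, the pair $(g,b)$ is uniform. It is independent of $\mathcal Z$, because the task distributions are deterministic. So this is an arrangement, and
\[
\omega_n\ge d2^{n-2}p_{d2^{n+1}}\ge\frac18\sum_{d2^{n+1}<i\le d2^{n+2}}p_i .
\]
The indices in the last sum have $\lambda_i\le3\ell_n$. By \eqref{eq:Xi},
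\[
\frac1\eta\sum_{i>4d}p_i\lambda_i\le\frac{24\,\Xi}\eta\lesssim\Rg^\star .
\]

\emph{The indices $d<i\le4d$.} Here $\lambda_i\le2\min\{1,\eta T\}$, so these indices contribute at most $6dp_d\min\{1/\eta,T\}$ to $\frac1\eta\sum_ip_i\lambda_i$. If $p_dT\le1$, this is at most $6d\psi(p_d)$. Otherwise it is at most $6(d\psi(p_d))^2/(\eta dT)$. Both are $\lesssim\Rg^\star$, because $d\psi(p_d)\le\frac32A\le60\Rg^\star$.

Together these bounds give $\Phi(p,r)\le A+B_\eta\lesssim\Rg^\star$. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
For a nonnegative nonincreasing function $f$, let $J(f)=\inf_{\eta>0}\{\eta dT+f(\eta)\}$. The map $J$ is monotone and commutes with minima. It is also subadditive, as one sees by taking the larger of two values of $\eta$. For a constant $H\ge0$ we have $J(H/\eta)=2\sqrt{dTH}$. The function $f_r(\eta)=\Lambda_\eta(r)/\eta$ is nonincreasing and at most $rT$. We claim that
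\begin{equation}\label{eq:JU}
J\Big(\sum_ip_if_{r_i}\Big)\le2\sqrt{\sum\nolimits_ip_iU(r_i)^2},\qquad J(f_r)\ge\tfrac12U(r).
\end{equation}

For the first inequality, put $z_i=r_i^2T/d^2$, $\mathcal L=\sum_ip_i\log(1+z_i)$ and $\eta=\sqrt{\mathcal L/T}$. Since $(1+\sqrt{\mathcal Lz_i})^2\le(1+\mathcal L)(1+z_i)$, we get $\sum_ip_i\Lambda_\eta(r_i)\le d\mathcal L$. Hence $J\le2d\sqrt{T\mathcal L}$, as claimed.

For the second, put $z=r^2T/d^2$ and $\eta_0=\sqrt{\log(1+z)/T}$. If $\eta\ge\eta_0$, then $\eta dT\ge U(r)$. If $\eta\le\eta_0$, then $f_r(\eta)\ge f_r(\eta_0)\ge U(r)/2$, because $1+\sqrt{z\log(1+z)}\ge1+z/\sqrt{1+z}\ge\sqrt{1+z}$.

Part (a) follows from $\inf_\eta B_\eta\le J(f_1)\le2U(1)$ and $A\le\min\{\sqrt{dT},T\}\lesssim U(1)$. Part (b) follows from subadditivity, \eqref{eq:JU} and $f_r\le rT$.

For part (c), let $H=\log(1+(m-1)/d)$. We have $\log\lceil i/d\rceil\le H$ for $i\le m$, and $A\le\sqrt{(\min\{m,d\}-1)T}\lesssim\sqrt{dTH}$. So the upper bound follows from (a) and (b).

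For the lower bound, first let $m\le2d$. Then $A\gtrsim\min\{\sqrt{(m-1)T},T\}\ge\min\{\sqrt{dTH},U(1)\}$ and $\inf_\eta B_\eta\ge U(r)/2$, which suffices. If $m>2d$, the indices $i>m/2$ carry at least half of the probability and have $\log\lceil i/d\rceil\ge H/3$. Hence
\[
\inf_\eta B_\eta\ge\tfrac16\min\{J(H/\eta+f_r),\,J(f_1)\}\gtrsim\min\{\sqrt{dTH}+U(r),\,U(1)\}.
\]
This completes the proof. \hfill$\blacksquare$

\end{document}
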